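# Are Maximally Specific Covers Necessary for Polynomial Time Conceptual Clustering?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pitt and Reinke proved that the agglomerative algorithm finds optimal conceptual clusterings under conditions that require every set of points to have a maximally specific description. We ask what can be computed without this requirement, for conjunctive languages over a finite attribute type and the objective of maximizing the least distance between clusters. For every type, either a variant of the agglomerative algorithm is exact or the problem is NP-hard. When single values are describable and disjoint descriptions have positive distance, there are only two possibilities unless P = NP: maximally specific descriptions exist, or the best polynomial time approximation ratio on $N$ points is $\Theta(\log N)$. For cyclic attributes and for negated values we determine the leading constant.

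**Keywords:** Conceptual Clustering, Complexity Dichotomy, Approximation Algorithms.

## 1 Introduction

A conceptual clustering algorithm groups observations and describes each group in a given language (Michalski & Stepp, 1983). Pitt and Reinke (1988) gave six conditions under which repeatedly merging the two closest clusters yields an optimal clustering in polynomial time. Three are monotonicity conditions on the objective. The others concern the language, and the central one is that clusters can always be merged into a *maximally specific cover* (MSC). Pitt and Reinke showed that dropping monotonicity of tightness leads to NP-hardness, but gave no corresponding result for MSCs.

Very simple languages lack MSCs. If an attribute is a compass direction and a description may restrict it to an arc, then north and south can be covered by way of east or by way of west. Neither arc is more specific than the other. The same difficulty arises if tests $x\ne v$ are allowed alongside tests $x=v$. Does this obstruct only one algorithm, or every algorithm?

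Later algorithms for finding well separated descriptions also rely on unique hulls. These include the algorithms of Ekin, Hammer, and Kogan (2000) for Boolean subcubes and of Stadtländer, Horváth, and Wrobel (2021) for weakly convex sets. Laber (2022) maximizes spacing in polynomial time for clusterings described by decision trees, but measures distance between points and not between descriptions. Davidson, Gourru, and Ravi (2018) show that it is NP-hard to find disjoint descriptions for a *given* clustering, using tags supplied with the input. We know of no earlier classification of the languages in which the problem of Pitt and Reinke can be solved or approximated.

We give such a classification, in the manner of Schaefer (1978), for conjunctions over an arbitrary finite attribute type. A finite test on the type decides whether the problem is polynomial or NP-hard, and a single agglomerative algorithm solves all the polynomial cases. Under mild assumptions, just one set of values without an MSC changes the best approximation ratio from $1$ to $\Theta(\log N)$. For example, intervals on a line of $q$ values give an exactly solvable problem. For arcs on a circle of $q\ge4$ values, the threshold ratio is

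$$\frac{\ln N}{\ln\bigl(h/(h-1)\bigr)},\qquad h=\lfloor q/2\rfloor .$$

Section 2 defines the problems. Section 3 uses a small example to motivate the tractability test and two numerical parameters of a language, and evaluates them for several types. Section 4 presents the algorithm and the matching hardness results.

## 2 Definitions

A monomial restricts each Boolean attribute to $\{0\}$, $\{1\}$, or $\{0,1\}$. We allow any finite collection of restrictions.

**Definition 2.1** *An* attribute type *is a triple $\tau=(V,F,d)$. Here $V$ is a finite set of values, and $F$ is a family of nonempty subsets of $V$, called* descriptors, *with $V\in F$. The function $d:F\times F\to\{0,1,2,\dots\}$ is symmetric, vanishes on intersecting pairs, and is monotone: $c\subseteq c'$ implies $d(c,e)\ge d(c',e)$.*

A *cover* of a nonempty set $X\subseteq V$ is a descriptor containing $X$. We write $d_{\max}$ for the largest value of $d$.

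**Definition 2.2** *A type is* plain *if $F$ contains all singletons and $d$ is positive on all disjoint pairs. A* conflict type *is a plain type in which $d$ equals $1$ on all disjoint pairs.*

A *cluster* over $n$ attributes is a product $c=c_1\times\dots\times c_n$ of descriptors. The distance between clusters is $d_n(c,c')=\sum_i d(c_i,c'_i)$. A *prime clustering* of $S\subseteq V^n$ is a set $C$ of clusters that covers $S$ and has no proper subset that does so. Let $D(C)$ be the least distance between two clusters of $C$, with $D(C)=0$ if $|C|=1$.

**Definition 2.3** *An instance of* CLUSTER$(\tau)$ *is a number $n$ and a nonempty set $S\subseteq V^n$. A solution is a prime clustering of $S$ maximizing $D$. We denote the maximum by $\mathrm{opt}(S)$ and write $N=|S|$.*

The type is fixed, and constants may depend on it. An algorithm has *ratio* $\rho(N)$ if, whenever $N$ is sufficiently large, it outputs a prime clustering with $D\ge\mathrm{opt}(S)/\rho(N)$.

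The monomial problem of Pitt and Reinke is CLUSTER$(\tau)$ for the Boolean conflict type. They maximize $\min(T,D)$, where $T$ is the least number of attributes restricted by a cluster. For every conflict type $T\ge D$, so their objective equals ours.

If $D(C)>0$, the clusters of $C$ are disjoint. Such a cover of $S$ is prime exactly when each cluster contains a point of $S$.

## 3 Languages Without Maximally Specific Covers

### 3.1 An Example

Take the conflict type whose descriptors are the arcs of the circle $0,1,2,3$. Let $n=3$ and

$$S=\{000,\ 200,\ 020,\ 002,\ 111,\ 333\}.$$

If $D\ge2$, the first four points must share a cluster. Each descriptor of that cluster contains $\{0,2\}$, and hence also contains $1$ or $3$.

The cluster $\{0,1,2\}^3$ absorbs $111$ and has distance $3$ from $333$. The cluster $\{2,3,0\}^3$ absorbs $333$ and has distance $3$ from $111$. Both choices are optimal. If we absorb neither point, however, the two distances sum to at most $3$, and so $D\le1$.

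Thus some merge is necessary although no particular merge is. Our hardness results exploit choices of this kind. Our algorithm postpones them, by measuring each pair of groups with the descriptions most favorable to that pair.

### 3.2 Properties

For nonempty $X,Y\subseteq V$, define the *optimistic distance*

$$d^*(X,Y)=\max\{d(c,c'):c\text{ covers }X,\ c'\text{ covers }Y\}.$$

A *selection* $\phi$ assigns a cover to each nonempty subset of $V$. It *serves* the pair $\{X,Y\}$ if $d(\phi(X),\phi(Y))=d^*(X,Y)$.

**Property Q:** Some selection serves every pair.

**Lemma 3.1** *A plain type has property Q iff $F$ is closed under nonempty intersections, that is, iff every nonempty set of values has a smallest cover.*

**Proof:** If smallest covers exist, they serve every pair by monotonicity. Conversely, suppose $\phi$ serves every pair, and let $X=c\cap c'\ne\emptyset$ with $c,c'\in F$. Each $y\notin X$ is omitted by $c$ or $c'$, so $d^*(X,\{y\})>0$. Therefore $y\notin\phi(X)$. Hence $X=\phi(X)\in F$. □

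For plain types, then, Q is exactly the MSC requirement. Indeed, if any two descriptors have a smallest common cover, the smallest cover of any set can be built by adding one value at a time.

We next measure how badly Q fails. Let $\tau$ be a conflict type without property Q. Call $X,Y$ *separable* if $d^*(X,Y)=1$. Let $\mathrm{Av}(X)$ be the set of values omitted by at least one cover of $X$.

**Definition 3.2** *Let $\mu_X$ range over probability distributions on the covers of $X$. Put*

$$\alpha=\max_{(\mu_X)}\ \min_{X,Y\text{ separable}}\ \Pr[c\cap c'=\emptyset],$$

*where $c\sim\mu_X$ and $c'\sim\mu_Y$ are independent, and put*

$$\gamma=\min_{X:\,\mathrm{Av}(X)\neq\emptyset}\ \max_{\mu_X}\ \min_{y\in\mathrm{Av}(X)}\ \Pr_{c\sim\mu_X}[y\notin c].$$

We have $0<\alpha\le\gamma<1$. Uniform distributions give the first inequality. The second holds because $X$ and $\{y\}$ are separable for each $y\in\mathrm{Av}(X)$. For the third, take a nonempty $X=c\cap c'\notin F$. Then $\mathrm{Av}(X)=V\setminus X$, and every cover of $X$ meets this set.

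### 3.3 Example Attribute Types

Nominal attributes, intervals on a line, and taxonomies are closed under nonempty intersections. The following types are not. In each, $|V|=q\ge4$.

**Negation** Take the conflict type whose descriptors are $V$, the singletons, and their complements. We claim that $\alpha=\gamma=1/(q-2)$.

A two-element set has $q-2$ values in $\mathrm{Av}$, and each cover omits at most one of them. Thus $\gamma\le1/(q-2)$.

For the lower bound, cover a singleton by itself. Cover any other $X\ne V$ by $V\setminus\{y\}$, with $y$ uniform in $V\setminus X$. Every separable pair contains a singleton, so its covers are disjoint with probability at least $1/(q-2)$.

**Cyclic** Take the conflict type whose descriptors are the arcs of $\mathbb Z_q$, including the whole circle. With $h=\lfloor q/2\rfloor$, we claim that $\alpha=\gamma=1/h$.

A *gap* of $X$ is a maximal arc disjoint from $X$. The complement of any cover lies in one gap. For $X=\{0,2,\dots,2h-2\}$, the values $1,3,\dots,2h-1$ lie in different gaps, so $\gamma\le1/h$.

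For the lower bound, give a gap $\Gamma$ the weight $\lceil|\Gamma|/2\rceil$. Each gap is followed by a member of $X$, so $\sum_\Gamma(|\Gamma|+1)\le q$ and the weights total at most $h$. Let $\mu_X$ choose a gap with probability proportional to its weight, and return its complement.

Suppose $X$ and $Y$ have disjoint covers $c$ and $c'$. Let $\Gamma\supseteq V\setminus c$ and $\Gamma'\supseteq V\setminus c'$ be gaps of $X$ and $Y$. Then $\Gamma\cup\Gamma'=V$, so choosing both gives disjoint covers. If either set has only one gap, this has probability at least $1/h$.

Otherwise neither set is an arc. Since $Y\subseteq\Gamma$ and $X\subseteq\Gamma'$, both gaps have at least three elements. Their weights $w,w'\ge2$ satisfy $ww'\ge w+w'\ge q/2\ge h$. The probability is therefore at least $ww'/h^2\ge1/h$.

**Cyclic with tolerance** A type that is not plain can have property Q without having MSCs. Keep the arcs and fix an integer $s\ge1$. Let $d(c,c')=1$ if the arcs are at circular distance at least $s$, and $0$ otherwise. Then Q holds iff $q<4s$.

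If $q\ge4s$, the set $\{0,2s\}$ has optimistic distance $1$ from both $\{s\}$ and $\{3s\}$, but each of its covers contains $s$ or $3s$.

If $q<4s$, let $\phi(X)$ be the complement of a longest gap, with $\phi(V)=V$. Suppose covers $c,c'$ of $X,Y$ have distance $1$. The gap $\Gamma\supseteq V\setminus c$ of $X$ contains $c'$, so $|\Gamma|+1\ge2s>q/2$. It is thus the unique longest gap, and $\phi(X)\subseteq c$. Likewise $\phi(Y)\subseteq c'$, and the pair is served.

## 4 The Optimistic Agglomerative Algorithm

### 4.1 Algorithm A′

For $B\subseteq S$, let $B_i$ be the set of values that attribute $i$ takes on $B$. Put $d_n^*(B,B')=\sum_i d^*(B_i,B_i')$. We assume $N\ge2$.

**Algorithm A′**

1. Begin with the partition of $S$ into singletons.
2. While there are at least two blocks, record the partition and the least value of $d_n^*$ between its blocks. Then merge two blocks attaining that value.
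3. Let $\Pi$ be a recorded partition whose value $t$ is largest. If $t=0$, output $\{V^n\}$ and stop.
4. For each $B\in\Pi$ and each attribute $i$, choose a cover $c_{B,i}$ of $B_i$. Output the clusters $\prod_i c_{B,i}$.

Steps 1–3 take polynomial time. Only the rule used in step 4 will vary.

**Theorem 4.1** *If $\tau$ has property Q, witnessed by $\phi$, then A′ with $c_{B,i}=\phi(B_i)$ solves* CLUSTER$(\tau)$ *in polynomial time.*

The proof rests on the following lemma, which is the merging argument of Pitt and Reinke applied to $d^*$.

**Lemma 4.2** *For every type, $t\ge\mathrm{opt}(S)$.*

Given the lemma, the case $t=0$ of the theorem is immediate. If $t>0$, the clusters produced by $\phi$ realize all the optimistic distances. They form a prime clustering with $D=t\ge\mathrm{opt}(S)$. □

**Proof of Lemma 4.2:** Assume $\mathrm{opt}(S)>0$ and let $C$ be optimal. Initially each block lies within a cluster of $C$. The final block $S$ does not. Consider the first merge that destroys this property. It joins blocks $B,B'$ lying in different clusters $c,c'$, so the value recorded at that step is

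$$d_n^*(B,B')\ge d_n(c,c')\ge\mathrm{opt}(S).\qquad\square$$

### 4.2 Necessity of Property Q

**Theorem 4.3** *If $\tau$ lacks property Q, there is a constant $\Delta$ such that deciding whether $\mathrm{opt}(S)\ge\Delta$ is NP-complete.*

A *box* is a product of nonempty sets of values, which need not be descriptors. A *skeleton* of a box consists of one of its points, together with all its points that differ from that one in a single attribute. A skeleton has at most $n|V|$ points. It allows us to treat the whole box as one input object.

**Lemma 4.4** *If $S$ contains a skeleton of a box, and $C$ covers $S$ with $D(C)>d_{\max}$, then one cluster of $C$ contains the box.*

**Proof:** Clusters containing points that differ in only one attribute have distance at most $d_{\max}$. Hence one cluster contains the skeleton. That cluster is a product, and the skeleton has the same projections as the box. □

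**Proof of Theorem 4.3:** A prime clustering has at most $N$ clusters, so the problem is in NP. Since Q fails, $d$ is not identically zero. Dividing by a constant, assume that its positive values have greatest common divisor $1$. Then there is a $\Delta_0\ge1$ such that every integer at least $\Delta_0$ is a sum of these values. Put $\Delta=\Delta_0+3d_{\max}$.

*Two incompatible selections.* Let $H$ be a minimal family of pairs that no selection serves simultaneously. Regard $H$ as a graph whose nodes are sets of values. It has no loops, because $d^*(X,X)=0$. Edges with no common nodes can be served independently, so $H$ has two distinct edges $XY$ and $XZ$.

Call a selection *admissible* if it serves all the other edges of $H$, and write

$$u(\phi)=d(\phi(X),\phi(Y)),\qquad v(\phi)=d(\phi(X),\phi(Z)).$$

By minimality, some admissible selection serves $XY$, and some admissible selection serves $XZ$. Among those serving $XY$, let $\phi^+$ maximize $v$, with value $v_0<d^*(X,Z)$. Among the admissible selections with $v>v_0$, let $\phi^-$ maximize $u$, with value $u_0$. The choice of $v_0$ gives $u_0<d^*(X,Y)$. Thus:

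(a) $u(\phi^+)>u_0$ and $v(\phi^+)=v_0$, while $u(\phi^-)=u_0$ and $v(\phi^-)>v_0$.

(b) No admissible selection has both $u>u_0$ and $v>v_0$.

*The core.* We reduce from SET SPLITTING with sets of size at most three (Garey & Johnson, 1979). Given a nonempty family of such sets, the question is whether their elements can be colored $+$ and $-$ so that every set contains both colors.

Create one *core* attribute for each element. Each box has a *kind*, which is a node of $H$, and a *scope*, which is a set of core attributes. The box equals its kind on its scope, and equals $V$ on the other core attributes. The boxes are:

- a *hub* of kind $X$, whose scope is the whole core;
- for each set $e$ of the family, boxes $e^+$ and $e^-$ of kinds $Y$ and $Z$, both with scope $e$;
- for each element $i$ and each node $U\notin\{X,Y,Z\}$ of $H$, a box $(i,U)$ of kind $U$ and scope $\{i\}$.

Two distinct boxes have $k\le3$ attributes in the intersection of their scopes. If their kinds are $U$ and $U'$, define their *demand* to be

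$$r=\begin{cases}ku_0+1&\text{if }\{U,U'\}=\{X,Y\},\\ kv_0+1&\text{if }\{U,U'\}=\{X,Z\},\\ k\,d^*(U,U')&\text{if }UU'\text{ is another edge of }H,\\ 0&\text{otherwise.}\end{cases}$$

Every demand is at most $3d_{\max}$. We claim that a splitting exists iff each box can be covered by a cluster on the core so that all pairwise distances meet their demands.

Given a splitting, use $\phi^+$ or $\phi^-$ on each attribute according to its color. Admissibility and (a) give all the demands.

Conversely, suppose the demands are met. Color $i$ with $+$ if it contributes more than $u_0$ to the distance between the hub and some box $f^+$ with $i\in f$. Otherwise color it $-$. The demand between the hub and $e^+$ puts a $+$ element in each set $e$. The demand between the hub and $e^-$ gives an $i\in e$ that contributes more than $v_0$ to their distance.

Suppose this $i$ were colored $+$ because of $f^+$. The hub, $f^+$, $e^-$, and the boxes $(i,U)$ comprise one box of each kind. Demands of the third form have no slack, so the descriptors of these boxes on attribute $i$ extend to an admissible selection. This contradicts (b). Hence $i$ is colored $-$, and the claim follows.

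*Padding.* For each pair of boxes with demand $r$, write $\Delta-r$ as a sum of positive terms $d(c,c')$. For each term add a *private* attribute, on which the two boxes equal $c$ and $c'$ and all other boxes equal $V$. Let $S$ be the union of skeletons of the extended boxes. It has polynomial size.

If the demands can be met, then using the given descriptors on the private attributes yields a prime clustering with $D\ge\Delta$.

Conversely, let $C$ be prime with $D(C)\ge\Delta$. By Lemma 4.4, each box lies in a cluster and each cluster contains a box. Suppose a cluster $c$ contains two boxes, and let $c'$ be another cluster. Together they contain at least three boxes, so on every private attribute one of them equals $V$. Also $c$ contains a box other than the hub, so it equals $V$ on all but at most three core attributes. Thus $d_n(c,c')\le3d_{\max}<\Delta$, a contradiction.

Each box therefore has its own cluster. By monotonicity, the private attributes contribute at most $\Delta-r$ to a pair with demand $r$. So the core meets every demand. □

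### 4.3 Approximation by Algorithm A′

Throughout Sections 4.3 and 4.4, $\tau$ is a conflict type without property Q. For $0\le a<1$ and $0<p<1$, define

$$\mathrm{kl}(a,p)=\begin{cases}a\ln\dfrac ap+(1-a)\ln\dfrac{1-a}{1-p}&\text{if }a<p,\\[4pt]0&\text{if }a\ge p,\end{cases}$$

with $0\ln0=0$. This function is continuous.

**Theorem 4.5** *Fix $0<a<1$ and $\lambda>0$ with $\lambda\,\mathrm{kl}(a,\alpha)>1$. A deterministic polynomial time algorithm finds a prime clustering with $D\ge a\cdot\mathrm{opt}(S)$ whenever $\mathrm{opt}(S)\ge\lambda\ln N$.*

We use the symmetric case of the deterministic local lemma of Chandrasekaran, Goyal, and Haeupler (2013), which is as follows. Fix $0<\eta<1$, and consider finitely many events determined by independent variables with finite ranges. Suppose each event shares variables with at most $k$ others, where $k\ge1$, and has probability at most $(e(k+1))^{-1-\eta}$. Suppose also that its probability given any partial assignment is computable in polynomial time. Then an assignment avoiding all the events can be found in polynomial time.

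**Proof:** By continuity, we may fix rational distributions $\mu_X$ whose value $\alpha'$ in Definition 3.2 satisfies $\lambda\,\mathrm{kl}(a,\alpha')\ge1+2\eta$ for some $0<\eta<1$. Run steps 1–3 of A′. Lemma 4.2 gives $t\ge\lambda\ln N$. Treat the covers in step 4 as independent variables $c_{B,i}\sim\mu_{B_i}$.

Any two blocks have separable projections on at least $t$ attributes. Each such attribute independently contributes $1$ to their distance with probability at least $\alpha'$. By the Chernoff–Hoeffding bound, the event that their distance is below $at$ has probability at most

$$e^{-t\,\mathrm{kl}(a,\alpha')}\le N^{-1-2\eta}.$$

Each such event shares variables with at most $2N$ others. Its conditional probabilities can be computed by dynamic programming over the attributes. For $N$ at least some constant $N_0$, the local lemma therefore finds covers with $D\ge at\ge a\cdot\mathrm{opt}(S)$.

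If $N<N_0$, solve the instance exactly. For each partition of $S$, scan the attributes while maintaining all attainable vectors of distances between blocks. There are at most $(n+1)^{N_0^2}$ such vectors. □

### 4.4 Limits of Approximation

**Theorem 4.6** *Fix $0\le a<1$ and $\lambda>0$ with $\lambda\,\mathrm{kl}(a,\gamma)<1$. Given $S$ and an integer $t\ge\max(2,\lambda\ln N)$, it is NP-hard to distinguish*

$$\mathrm{opt}(S)\ge t\qquad\text{from}\qquad\mathrm{opt}(S)\le\max(1,at).$$

*This remains true when $N$ is required to exceed any fixed constant.*

Let $X$ attain the minimum defining $\gamma$. Let $Y=\mathrm{Av}(X)$, and let $R$ be the set of covers of $X$. As in Section 3.1, we will force a cluster containing $X$ on many attributes to absorb other points. The first lemma below makes it hard to choose which points. The second keeps the number of points small.

**Lemma 4.7** *Given a finite set $J$ and a nonempty list of* forbidden *subsets of $J\times Y$, it is NP-hard to distinguish the following cases.*

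- *Yes: there is a $g:J\to R$ such that every forbidden set contains a pair $(j,y)$ with $y\notin g(j)$.*
- *No: the graph of every function $h:J\to Y$ contains a forbidden set.*

**Lemma 4.8** *For every $\varepsilon>0$ there is an integer $K\ge1$ with the following property. For all large $t$, one can construct in time $2^{O(t)}$ a family $\mathcal E$ of $t$-element subsets of $\{1,\dots,Kt\}$ such that*

- *$|\mathcal E|\le e^{t(\mathrm{kl}(a,\gamma)+\varepsilon)}$, and*
- *for every $U\subseteq\{1,\dots,Kt\}$ with $|U|\le\gamma Kt$, some $E\in\mathcal E$ has $|E\cap U|\le at$.*

The proofs of the lemmas follow that of the theorem.

**Proof of Theorem 4.6:** Choose $\varepsilon>0$ with $\lambda(\mathrm{kl}(a,\gamma)+2\varepsilon)\le1$. Take an instance from Lemma 4.7, and let $m\ge2$ be $|J|$ plus the number of forbidden sets. Put $t=\lceil K'\ln m\rceil$ for a large constant $K'$, and obtain $K$ and $\mathcal E$ from Lemma 4.8. Fix a value $x\in X$, and fix two distinct values of $V$, called $0$ and $1$.

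There are three groups of attributes:

- for each $j\in J$, a block $W_j$ of $Kt$ *choice* attributes, carrying a copy of $\mathcal E$;
- for each $(j,y)\in J\times Y$, a block $Z_{j,y}$ of $t$ *flag* attributes;
- a block of *name* attributes.

The boxes are a *hub*, a *probe* for each $(j,y,E)\in J\times Y\times\mathcal E$, and a *trap* for each forbidden set $\Phi$. Let $M$ be the total number of probes and traps. Give them distinct binary names of length $\lceil\log_2M\rceil$, and repeat each bit $t$ times. The boxes are defined by the following table.

| Box | Choice attributes | Flag attributes | Name attributes |
|---|---|---|---|
| hub | $X$ | $\{0\}$ | $V$ |
| probe $(j,y,E)$ | $\{y\}$ on $E\subseteq W_j$, $\{x\}$ elsewhere | $V$ on $Z_{j,y}$, $\{0\}$ elsewhere | its name |
| trap $\Phi$ | $V$ | $\{1\}$ on $Z_{j,y}$ for $(j,y)\in\Phi$, $V$ elsewhere | its name |

Probes and traps are themselves clusters, and any two of them have distance at least $t$. Let $S$ be the union of skeletons of all the boxes.

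We have $M=O(m|\mathcal E|)$ and $n=O(mt^2)$. For $K'$ large, it follows that

$$\ln N\le t(\mathrm{kl}(a,\gamma)+\varepsilon)+2\ln m+2\ln t+O(1)\le t/\lambda .$$

The construction takes polynomial time because $t=O(\log m)$. The skeleton of the hub has at least $t$ points, so increasing $K'$ makes $N$ exceed any given constant.

*Case 1: a yes instance.* Let $c$ equal $g(j)$ on $W_j$, and $V$ on the name attributes. On $Z_{j,y}$, let it equal $V$ if $y\in g(j)$, and $\{0\}$ otherwise. Then $c$ contains the hub and every probe $(j,y,E)$ with $y\in g(j)$. Make each remaining probe and each trap a separate cluster.

A remaining probe conflicts with $c$ on all of $E$. A trap $\Phi$ conflicts with $c$ on all of $Z_{j,y}$, for some $(j,y)\in\Phi$ with $y\notin g(j)$. There is at least one trap, so we have a prime clustering with $D\ge t$.

*Case 2: a no instance.* Suppose a prime clustering $C$ has $D(C)>\max(1,at)$. By Lemma 4.4, every box lies in a cluster. Let $c$ contain the hub. By monotonicity, $c$ must also contain any probe or trap within distance $at$ of it.

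Fix $j\in J$. The descriptors of $c$ on $W_j$ are covers of $X$. Apply the definition of $\gamma$ to their empirical distribution. It gives a value $y=h(j)\in Y$ such that

$$U=\{i\in W_j:y\notin c_i\}$$

has at most $\gamma Kt$ elements. Choose $E\in\mathcal E$ with $|E\cap U|\le at$.

The probe $(j,y,E)$ conflicts with $c$ only on $E\cap U$. On the other choice attributes they share $x$ or $y$, on the flags they share $0$, and on the names $c$ equals $V$. Hence $c$ contains this probe, and so equals $V$ on $Z_{j,h(j)}$.

Some forbidden set $\Phi$ lies in the graph of $h$. On every attribute, either $c$ or the trap $\Phi$ now equals $V$. Their distance is zero, so $c$ contains the trap, and consequently $c=V^n$. Primality gives $C=\{c\}$ and $D(C)=0$, a contradiction. □

**Proof of Lemma 4.7:** We use Theorem 3 of Barto and Kozik (2022), which also follows from the PCP and parallel repetition theorems. It states that for each $r\ge1$ there is a finite label set $\Sigma$ for which the following is NP-hard. Given constraints on at most two variables each, distinguish the case that they are satisfiable from the case that, however each variable is given a list of at most $r$ labels, some constraint cannot be satisfied from the lists.

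Take $r=|R|$. We encode labels by the long code (Bellare, Goldreich, & Sudan, 1998). Let $J$ consist of all pairs $(v,f)$, where $v$ is a variable and $f:\Sigma\to R$. If $h$ assigns a value in $Y$ to every pair with first entry $v$, put

$$L_v(h)=\{\ell\in\Sigma: h(v,f)\in f(\ell)\text{ for all }f\}.$$

This list has fewer than $r$ labels. Otherwise some $f$ maps it onto $R$, and then $h(v,f)$ lies in every cover of $X$, contrary to $h(v,f)\in Y$.

For each constraint, consider all assignments $h$ of values in $Y$ to the pairs $(v,f)$ with $v$ in that constraint. There are constantly many. Forbid the graph of $h$ if the constraint cannot be satisfied from the lists $L_v(h)$.

If labels $\ell_v$ satisfy all the constraints, put $g(v,f)=f(\ell_v)$. An assignment $h$ with $h(j)\in g(j)$ throughout its domain has $\ell_v\in L_v(h)$, and so is not forbidden. This gives the yes case.

In the other case, any $h:J\to Y$ defines lists of fewer than $r$ labels. Some constraint cannot be satisfied from them, and the corresponding restriction of $h$ is forbidden. This gives the no case.

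Instances with no forbidden sets are trivially yes instances and may be excluded. □

**Proof of Lemma 4.8:** If $a\ge\gamma$, take $K=1$ and let $\mathcal E$ consist of the whole set. For $a<\gamma$ we use the covering argument by which Erdős (1964) obtained small hypergraphs that are not 2-colorable.

Put $w=Kt$ and $s=\lfloor at\rfloor$, where $1/K<\min(\gamma,1-\gamma)$. It suffices to treat sets $U$ of size $\lfloor\gamma w\rfloor$. Draw $t$ elements without replacement. The probability that exactly $s$ of them lie in $U$ is at least

$$\beta=\binom ts\Bigl(\gamma-\frac1K\Bigr)^s\Bigl(1-\gamma-\frac1K\Bigr)^{t-s}.$$

By Stirling's formula, $\beta\ge e^{-t(\mathrm{kl}(a,\gamma)+\varepsilon/2)}$ when first $K$ and then $t$ is large enough.

By averaging, some $E$ works for at least a fraction $\beta$ of the sets $U$ not yet handled. Choose such sets greedily. Since $2^w(1-\beta)^{w/\beta}<1$, at most $\lceil w/\beta\rceil$ choices are needed. For large $t$ this is within the stated bound. Each choice takes time $2^{O(w)}$ by exhaustive search. □

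### 4.5 The Approximation Threshold

Write $\kappa(p)=1/\mathrm{kl}(0,p)=1/\ln\frac1{1-p}$.

**Theorem 4.9** *Assume P ≠ NP, and let $\tau$ be a plain type.*

1. *If $F$ is closed under nonempty intersections,* CLUSTER$(\tau)$ *is solvable in polynomial time. Otherwise its best polynomial time ratio is $\Theta(\log N)$.*
2. *For a conflict type without property Q, ratio $\lambda\ln N$ is attainable in polynomial time for every $\lambda>\kappa(\alpha)$, and for no $\lambda<\kappa(\gamma)$.*
3. *Let $q\ge4$. Put $p=1/(q-2)$ for the negation type and $p=1/\lfloor q/2\rfloor$ for the cyclic type. For these types the threshold ratio is $\kappa(p)\ln N$. Moreover, for fixed $0<a<1$ and $\lambda>0$, achieving $D\ge a\cdot\mathrm{opt}(S)$ on instances with $\mathrm{opt}(S)\ge\lambda\ln N$ takes polynomial time if $\lambda\,\mathrm{kl}(a,p)>1$, and is NP-hard if $\lambda\,\mathrm{kl}(a,p)<1$.*

**Proof:** We begin with part 2. If $\lambda>\kappa(\alpha)$, choose $a>0$ with $\lambda\,\mathrm{kl}(a,\alpha)>1$, and compute the value $t$ of A′. If $t\ge\lambda\ln N$, the proof of Theorem 4.5 gives ratio $1/a$. Otherwise output the points of $S$ as separate clusters. This gives $D\ge1$, while $\mathrm{opt}(S)\le t<\lambda\ln N$.

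If $\lambda<\kappa(\gamma)$, apply Theorem 4.6 with $a=0$ and a constant $\lambda'$ strictly between $\lambda$ and $\kappa(\gamma)$. On yes instances, an algorithm with ratio $\lambda\ln N$ returns $D\ge\lambda'/\lambda>1$. On no instances this is impossible.

For part 1, the exact case is Lemma 3.1 together with Theorem 4.1. In the other case, replace $d$ by the conflict distance on the same descriptors. This changes every value of $D$ by a factor of at most $d_{\max}$, so part 2 applies.

For part 3, Section 3.3 gives $\alpha=\gamma=p$. The threshold then follows from part 2, and the algorithm from Theorem 4.5. If $\lambda\,\mathrm{kl}(a,p)<1$, choose $0\le a'<a$ satisfying the same inequality and apply Theorem 4.6 with $a'$. For large $t$ we have $at>\max(1,a't)$, so achieving the fraction $a$ distinguishes the two cases. □

## 5 Conclusion

For conjunctive languages over a finite attribute type, and assuming P ≠ NP, we have shown the following:

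- The best separated clustering can be found in polynomial time exactly when property Q holds. In that case an agglomerative algorithm finds it.
- For plain types, Q is equivalent to the existence of maximally specific covers. For other types it can be strictly weaker.
- Every plain type without such covers has best approximation ratio $\Theta(\log N)$. The same sequence of merges attains this ratio.
- For cyclic attributes and negated values, the leading constant is determined. So is the tradeoff between the size of the optimum and the attainable fraction of it, apart from the boundary curve.

For plain types, then, the language condition of Pitt and Reinke is necessary as well as sufficient. Small changes of language can have a large cost. With four-valued attributes, allowing tests $x\ne v$ beside tests $x=v$ raises the threshold ratio from $1$ to $\log_2N$. Allowing all subsets of values brings it back to $1$.

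We have not determined the leading constant for every conflict type. Our bounds $\kappa(\gamma)$ and $\kappa(\alpha)$ meet only when $\alpha=\gamma$. It would also be useful to classify geometric languages without MSCs, such as discs, in a fixed dimension. Our reductions need an unbounded number of attributes and do not apply there.
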